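# The path of the bias of sieve profile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andresen (2014) bounds the bias of a sieve profile estimator at one sieve dimension. For contrasts with Hölder continuous Hessian, we determine all sequences that the biased target can run through as the dimension grows. For Lipschitz Hessians the worst-case length of this path is governed by the Shannon entropy of the successive gains in the contrast. The length can be infinite even in Poisson regression, but a reordering of the basis always makes it finite.

*AMS 2000 Subject Classification:* Primary 62F10. Secondary 62J12, 41A65

## 1 Introduction

Let $\mathbb E\mathcal L$ be an expected contrast functional of $\upsilon=(\theta,\eta)\in\mathbb R^p\times l^2$, with maximizer $\upsilon^*=(\theta^*,\eta^*)$. For $m\ge0$ let $V_m$ be the subspace on which $\eta_k=0$ for all $k>m$. A sieve profile estimator of dimension $m$ aims at the first component of
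$$
\upsilon_m^*=(\theta_m^*,\eta_m^*)\stackrel{\rm def}{=}\operatorname*{argmax}_{\upsilon\in V_m}\mathbb E\mathcal L(\upsilon);
$$
see Andresen and Spokoiny (2014). We call $(\theta_m^*)_{m\ge0}$ the *path*. Each step along it improves the contrast. We record the improvements by the *gains* $a=(a_m)_{m\ge 1}$, where $a_m\ge0$ and
$$
a_m^2\stackrel{\rm def}{=}2\big\{\mathbb E\mathcal L(\upsilon_m^*)-\mathbb E\mathcal L(\upsilon_{m-1}^*)\big\},\qquad R^2\stackrel{\rm def}{=}\sum_{m\ge1}a_m^2 .
$$
For a log-likelihood, the numbers $a_m^2$ form the population analysis of deviance table.

Write $\mathcal D^2(\upsilon)=-\nabla^2\mathbb E\mathcal L(\upsilon)$. Split $\mathcal D^2=\mathcal D^2(\upsilon^*)$ along $V_m\oplus V_m^\perp$ and define the profile matrices:
$$
\mathcal D^2=\begin{pmatrix}\mathcal D_m^2&A_m\\A_m^\top&\mathcal H_m^2\end{pmatrix},\qquad
\breve D_m^{-2}=\Pi_\theta\mathcal D_m^{-2}\Pi_\theta^\top,\qquad
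\breve D^{-2}=\Pi_\theta\mathcal D^{-2}\Pi_\theta^\top .
$$
Andresen (2014) compares $\theta_m^*$ with $\theta^*$ and $\breve D_m$ with $\breve D$. He assumes a modulus of continuity for the Hessian and, among other things, the decoupling condition

**$(\upsilon\varkappa)$** $\quad\|\mathcal H_m^{-1}A_m^\top\mathcal D_m^{-1}\|\to0$ as $m\to\infty$.

Such bounds treat one $m$ at a time. In practice one often enlarges the sieve step by step and watches the coefficient move. This suggests two questions.

**(path)** Given the gains, which sequences $(\theta_m^*)$ are possible?

**(length)** How large can $\sum_m\|\theta_m^*-\theta_{m-1}^*\|$ be?

For a quadratic contrast both are easy. Each step is then the inner product of an increment of $\upsilon_m^*$ with an increment of a Riesz representer. This is the omitted variable formula of Chernozhukov et al. (2021), and the duality identity of goal-oriented error analysis (Becker and Rannacher, 2001). By the Cauchy–Schwarz inequality the length is finite.

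We know of no earlier answer for other contrasts. Quasi-orthogonality estimates for nested Galerkin approximations concern the sum of *squared* steps; see Feischl (2022). Under our conditions, square summability bounds the length of the first $M$ steps by a multiple of $R\sqrt M$. Pearl (2014) and Dai and Wang (2025) show that an association can change sign with every added covariate. Gelbach (2016) stresses that the movements of a coefficient depend on the order in which covariates enter.

We answer **(path)** exactly and **(length)** up to constant factors. For Lipschitz Hessians, the factor $\sqrt M$ is replaced by $\log M$, and this is sharp.

Orthogonalizing the basis in the geometry of the current Hessian does not directly give these results. The derivative of that operation involves triangular truncation, whose norm grows with the dimension (Kwapień and Pełczyński, 1970). We instead compare a few norms attached to whole blocks of steps, which are stable in every dimension.

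The other tools are classical: the alphabetic code of Gilbert and Moore (1959), Whitney's extension method, and the Hilbert kernel, used as in Menshov's example of a divergent orthogonal series. Related kernels are studied by Aleksandrov et al. (2002). The idea of removing a logarithm by random rearrangement is due to Garsia (1964).

## 2 Main result

Fix $\gamma\in(0,1]$. We call a contrast *$\gamma$-regular* if it satisfies conditions $(\mathcal D)$ and $(\mathcal L_\gamma)$ of Section A.1. They require that, on a convex level set, $\mathtt bI\le\mathcal D^2(\cdot)\le\mathtt b^{-1}I$ and $\mathcal D^2(\cdot)$ is $\gamma$-Hölder with constant $L$. The positive constants $C,c$ depend only on $\mathtt b$ and $\gamma$. We assume $R>0$ and write
$$
a^{(m)}\stackrel{\rm def}{=}(a_1,\dots,a_m,0,0,\dots).
$$

**Theorem 2.1.** *Let $a\in l^2$ have nonnegative entries and let $(\theta_m)_{m\ge0}\subset\mathbb R^p$. The following are equivalent.*

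1. *Some $\gamma$-regular contrast has gains $a$ and path $(\theta_m)$.*
2. *There is a map $\phi:l^2\to\mathbb R^p$ with $\gamma$-Hölder derivative such that $\theta_m=\phi(a^{(m)})$ for all $m$.*
3. *Statement 1 holds with a concave contrast that satisfies $(\upsilon\varkappa)$ and has $\eta_m^*=a^{(m)}$ for all $m$.*

Thus, however the Hessian couples the coordinates, the path is the image of a curve with orthogonal increments under a map with one derivative fewer than the contrast. In particular, $(\upsilon\varkappa)$ excludes no path.

To measure length, define
$$
\Phi_\gamma(a)\stackrel{\rm def}{=}\sum_m a_m^{1+\gamma}\quad(\gamma<1),\qquad\qquad
\Phi_1(a)\stackrel{\rm def}{=}\sum_m a_m^2\Big(1+\log\frac{R^2}{a_m^2}\Big).
$$
Note that $\Phi_1(a)/R^2-1$ is the Shannon entropy of the probability vector $(a_m^2/R^2)$.

**Theorem 2.2.** *For every $\gamma$-regular contrast and every unit vector $v\in\mathbb R^p$,*
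$$
\sum_{m\ge1}\big|v^\top(\theta_m^*-\theta_{m-1}^*)\big|\le R\sqrt{v^\top(\breve D^{-2}-\breve D_0^{-2})v}+CL\,\Phi_\gamma(a).\tag{2.1}
$$
*Conversely, for any gains $a$ and any $0<L\le R^{-\gamma}$, there is a $\gamma$-regular contrast with these gains, this $L$, $p=1$ and $\mathtt b=1/2$, whose path has length at least $c\{R+L\Phi_\gamma(a)\}$.*

*Hence all $\gamma$-regular contrasts with gains $a$ have paths of finite length if and only if $\Phi_\gamma(a)<\infty$.*

**Remark 2.1.** The proof of (2.1) uses only that the sieve spaces are closed, nested, contain $\mathbb R^p$ and have dense union. Started at $V_m$, it bounds all movement after step $m$, and therefore the bias $\theta_m^*-\theta^*$. The first term then involves $\breve D^{-2}-\breve D_m^{-2}$, the second bias considered by Andresen (2014).

**Remark 2.2.** For $\gamma=1$, the condition $\sum_k\eta_k^{*2}\log k<\infty$ on the coordinates of $\eta^*$ suffices for finite length. Indeed, comparing $\upsilon_m^*$ with the truncation of $\upsilon^*$ gives $\sum_{k>m}a_k^2\le C\sum_{k>m}\eta_k^{*2}$ for large $m$. Summation against $1/m$ yields $\sum_k a_k^2\log k<\infty$. Treating $a_k\ge1/k$ and $a_k<1/k$ separately then gives $\Phi_1(a)<\infty$.

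We can also count how often the coefficient swings by a given amount.

**Corollary 2.3.** *Consider a $\gamma$-regular contrast with $R,L\le1$, and let $0<\varepsilon\le1/2$. If $m_0<\dots<m_N$ and $|v^\top(\theta^*_{m_i}-\theta^*_{m_{i-1}})|\ge\varepsilon$ for all $i$, then*
$$
N\le C\varepsilon^{-2/(1+\gamma)}\quad(\gamma<1),\qquad\qquad N\le C\varepsilon^{-1}\log(1/\varepsilon)\quad(\gamma=1).
$$
*As $\varepsilon\to0$, both orders are attained with $\mathtt b=1/2$ by moves that alternate in direction.*

The entropy term comes from the order in which the coordinates enter.

**Theorem 2.4.** *Let the contrast be $1$-regular. If the first $M$ nuisance coordinates enter in uniformly random order, the expected length of the first $M$ steps is at most $Cp(R+LR^2)$, for every $M$. Moreover, there is a permutation of all nuisance coordinates for which the whole path has length at most $Cp(R+LR^2)$.*

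## 3 Application to Poisson regression

The contrasts in Theorem 2.1 are built by an extension argument. Infinite length also occurs in a standard, correctly specified model. Consider
$$
Y\mid X,Z\ \sim\ \mathrm{Poisson}\big(\exp(\vartheta_1^*+\vartheta_2^*X+\eta^{*\top}Z)\big),
$$
with target $\theta=(\vartheta_1,\vartheta_2)$. The contrast is $\mathbb E\mathcal L=\mathbb E[Y\xi-e^{\xi}]$, where $\xi=\vartheta_1+\vartheta_2X+\eta^\top Z$. Let $T$ be a symmetric operator on $l^2$ with zero diagonal and $\|T\|\le1/2$. We impose two assumptions.

**$(\mathbf{Cond}_{X,Z})$** The treatment $X$ is uniform on $\{-1,1\}$. Given $X$, the controls $Z=(Z_k)$ form a centered Gaussian sequence with covariance $I+XT$.

**$(\mathbf{Cond}_{\upsilon^*})$** The vector $\eta^*=a\in l^2$ has nonnegative entries, $\vartheta_1^*=-\frac12\|a\|^2$, and $\vartheta_2^*=-\frac12a^\top Ta$.

The second assumption makes $\mathbb E[Y\mid X]=1$. By the first, each single control is independent of the treatment, and the regressors $1,X,Z_1,Z_2,\dots$ are orthonormal. A least squares coefficient of $X$ would therefore not move at all as controls are added.

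**Lemma 3.1.** *Under these assumptions the contrast is $1$-regular, satisfies $(\upsilon\varkappa)$ and has gains $a$. Its path is*
$$
\theta_m^*=-\tfrac12\big(\|a^{(m)}\|^2,\ a^{(m)\top}Ta^{(m)}\big).
$$
*For every $a$ one can choose $T$ so that the treatment coefficient travels a total distance of at least*
$$
\frac1{4\pi}\sum_m a_m^2\log\frac{R^2}{a_m^2}.
$$

For instance, if $a_m^2=1/(m\log^2(m+1))$, the treatment coefficient converges to its true value along a path of infinite length. The proof is in Section A.5.

## A Appendix

### A.1 The conditions

Put $F=-\mathbb E\mathcal L$ and assume that $F$ is twice continuously Fréchet differentiable.

**$(\mathcal D)$** The function $F$ has a minimizer $\upsilon_0^*$ on $V_0$. The set $\Upsilon_\circ=\{F\le F(\upsilon_0^*)\}$ is convex, and $\mathtt bI\le\mathcal D^2(\upsilon)\le\mathtt b^{-1}I$ on $\Upsilon_\circ$ for some $\mathtt b>0$.

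**$(\mathcal L_\gamma)$** For all $\upsilon,\upsilon'\in\Upsilon_\circ$ we have $\|\mathcal D^2(\upsilon)-\mathcal D^2(\upsilon')\|\le L\|\upsilon-\upsilon'\|^\gamma$.

**Remark A.1.** Condition $(\mathcal L_0)$ of Andresen (2014) compares the Hessian with one fixed operator. Condition $(\mathcal L_\gamma)$ is its stronger two-point form, with $\delta(\mathtt r)=L\mathtt r^\gamma$.

By strong convexity on $\Upsilon_\circ$, the function $F$ has a unique minimizer on every closed subspace containing $V_0$. This minimizer lies in $\Upsilon_\circ$, and the gradient there is orthogonal to the subspace.

Let $V_\infty=\mathbb R^p\times l^2$, $x_m=\upsilon_m^*$, $x_\infty=\upsilon^*$ and $t_m=\sum_{k\le m}a_k^2$. Continuity of $F$ gives $F(x_m)\to F(x_\infty)$. A *block* is a set of consecutive steps $I=(k,m]$ with $0\le k<m\le\infty$. Put
$$
z_I=x_m-x_k,\qquad r_I^2=t_m-t_k,\qquad H_I=\mathcal D^2(x_m).
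$$
Since $\nabla F(x_m)\perp z_I$, Taylor's formula gives
$$
r_I^2=2\int_0^1(1-s)\big\langle\mathcal D^2(x_m-sz_I)z_I,z_I\big\rangle\,ds\ \ge\ \mathtt b\|z_I\|^2.\tag{A.1}
$$
In particular $x_m\to x_\infty$, and $a_m=0$ implies $x_m=x_{m-1}$. In Lemmas A.1–A.4 we delete the steps with $a_m=0$.

### A.2 Proof of Theorem 2.1

Fix a unit vector $v\in\mathbb R^p=V_0$. Define the slope $\mu_I=\langle v,z_I\rangle/r_I^2$, so that $|\mu_I|r_I\le\mathtt b^{-1/2}$.

Let $H$ be an operator with $\mathtt bI\le H\le\mathtt b^{-1}I$. Let $G_m$ be the inverse of the compression of $H$ to $V_m$, extended by zero on $V_m^\perp$. Then $P_m=H^{1/2}G_mH^{1/2}$ is the orthogonal projector onto $H^{1/2}V_m$. For $I=(k,m]$ set
$$
u_I=(P_m-P_k)H^{-1/2}v,\qquad y_I=(P_m-P_k)H^{1/2}z_I,\qquad e_I=u_I-\mu_Iy_I .
$$
Denote by $s_I$ the value of $\|e_I\|$ for the choice $H=H_I$.

**Lemma A.1.** *Let $I\subseteq I'$ be blocks, $H=H_{I'}$ and $\delta=Lr_{I'}^\gamma$. Then*
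$$
\|y_I-H^{1/2}z_I\|\le C\delta r_I.\tag{A.2}
$$
*Further, whenever $|\mu|r_I\le\mathtt b^{-1/2}$,*
$$
\big\{s_I^2+(\mu_I-\mu)^2r_I^2\big\}^{1/2}\le\|u_I-\mu y_I\|+C\delta.\tag{A.3}
$$

*Proof.* By (A.1) and $(\mathcal L_\gamma)$, the Hessian differs from $H$ by at most $C\delta$ on the segment $[x_k,x_m]$. Hence $Hz_I=\nabla F(x_m)-\nabla F(x_k)+O(\delta r_I)$. The operator $G_k$ annihilates both gradients. As $z_I\in V_m$, we obtain
$$
H^{1/2}z_I-y_I=H^{1/2}G_kHz_I=O(\delta r_I),
$$
which is (A.2).

Both $y_I$ and $H^{1/2}z_I$ have norm at most $Cr_I$. So (A.1) and (A.2) give
$$
\|y_I\|^2=r_I^2+O(\delta r_I^2),\qquad
\langle u_I,y_I\rangle=\langle H^{-1/2}v,y_I\rangle=\mu_Ir_I^2+O(\delta r_I).
$$
Consequently $\langle e_I,y_I\rangle=O(\delta r_I)$. Put $\lambda=\mu_I-\mu$ and $S^2=\|e_I\|^2+\lambda^2r_I^2$. Since $|\lambda|r_I\le\min(C,S)$,
$$
\|u_I-\mu y_I\|^2=\|e_I+\lambda y_I\|^2\ge S^2-C\delta S.
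$$
It follows that $S\le\|u_I-\mu y_I\|+C\delta$.

Finally, the maps $H\mapsto H^{\pm1/2}$ and $H\mapsto G_m$ are Lipschitz in operator norm on $\{\mathtt bI\le H\le\mathtt b^{-1}I\}$, uniformly in $m$. Since $\|\mu_Iz_I\|\le C$, the map $H\mapsto e_I$ is $C$-Lipschitz. Thus $|s_I-\|e_I\||\le C\delta$, and (A.3) follows. ∎

A *tree* on $(0,M]$ is obtained by splitting blocks in two until only single steps remain. Its *inner nodes* are the blocks that are split. Write $B^2=v^\top(\breve D^{-2}-\breve D_0^{-2})v$.

**Lemma A.2.** *For any tree on $(0,M]$ there are vectors $w_\circ\in l^2$ and $h_I\in l^2$, one for each inner node, such that*
$$
\langle v,x_m-x_0\rangle=\Big\langle w_\circ+\sum_Ih_I,\ a^{(m)}\Big\rangle,\qquad m\le M.\tag{A.4}
$$
*Here $\|w_\circ\|\le B+CLR^\gamma$. Each $h_I$ is supported on $I$, is orthogonal to $a$, and satisfies $\|h_I\|\le CLr_I^\gamma$.*

*Proof.* Let $a_I$ be the restriction of $a$ to $I$. For an inner node $I$ with children $I_1,I_2$, define
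$$
\psi_I=\sum_{i=1,2}(\mu_{I_i}-\mu_I)a_{I_i}.
$$
This vector is orthogonal to $a$, because $z_I=z_{I_1}+z_{I_2}$.

Take $H=H_I$ and $\delta=Lr_I^\gamma$. Then $u_I=u_{I_1}+u_{I_2}$, and (A.2) gives $y_I=y_{I_1}+y_{I_2}+O(\delta r_I)$. Therefore
$$
e_I=(u_{I_1}-\mu_Iy_{I_1})+(u_{I_2}-\mu_Iy_{I_2})+O(\delta).
$$
The two brackets are orthogonal. Apply (A.3) to each with $\mu=\mu_I$, and use the triangle inequality in $\mathbb R^2$. This gives the key estimate
$$
\big\{s_{I_1}^2+s_{I_2}^2+\|\psi_I\|^2\big\}^{1/2}\le s_I+CLr_I^\gamma.\tag{A.5}
$$

We now construct, from the leaves upwards, vectors $g_I\perp a$ supported on $I$ with $\|g_I\|\le s_I$. At a leaf put $g_I=0$. At an inner node, the vectors $g_{I_1},g_{I_2},\psi_I$ are mutually orthogonal. By (A.5) their sum can be split into two multiples of itself,
$$
g_{I_1}+g_{I_2}+\psi_I=g_I+h_I,\qquad\|g_I\|\le s_I,\quad\|h_I\|\le CLr_I^\gamma.
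$$

Let $I_\circ=(0,M]$ and $w_\circ=\mu_{I_\circ}a_{I_\circ}+g_{I_\circ}$. Telescoping twice gives
$$
w_\circ+\sum_Ih_I=\mu_{I_\circ}a_{I_\circ}+\sum_I\psi_I=\sum_{m\le M}\mu_{\{m\}}a_{\{m\}},
$$
which is (A.4).

To bound $w_\circ$, use (A.3) with $I=I_\circ$, $I'=(0,\infty]$ and $\mu=0$. It yields $\|w_\circ\|\le\|u_{I_\circ}\|+CLR^\gamma$. Here $\|u_{I_\circ}\|^2=\langle v,(G_M-G_0)v\rangle\le B^2$, because $G_M\le H^{-1}=\mathcal D^{-2}$. ∎

We use the Gilbert–Moore tree. Call $[t_{m-1},t_m]$ the $m$-th *cell*. Say that a half-open dyadic subinterval $J$ of $[0,R^2)$ *branches* if each of its halves contains the midpoint of one of the first $M$ cells. For such $J$, let $I(J)$ be the set of $m\le M$ whose midpoints lie in $J$. These blocks are the inner nodes of a tree on $(0,M]$. Denote by $3J$ the closed concentric triple of $J$.

**Lemma A.3.** *If $I(J)=(k,m]$, then $[t_k,t_m]\subset3J$. Moreover $\sum_Jr_{I(J)}^{1+\gamma}\le C\Phi_\gamma(a)$.*

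*Proof.* The block contains at least two cells. Half the length of its first cell is at most the distance between its first two midpoints, hence at most $|J|$. The same holds for its last cell. This proves the inclusion, and so $r_{I(J)}^2\le3|J|$.

A branching interval of length $\ell$ is not contained in a single cell. So it is either covered, up to a null set, by cells of length at most $\ell$, or its interior contains an endpoint of a longer cell. There are thus at most $2\sum_m\min(1,a_m^2/\ell)$ such intervals. Summing over $\ell=2^{-j}R^2$, $j\ge0$, gives
$$
\sum_Jr_{I(J)}^{1+\gamma}\le C\sum_m\sum_\ell\ell^{(1+\gamma)/2}\min(1,a_m^2/\ell).
$$
The inner sum is at most $Ca_m^{1+\gamma}$ if $\gamma<1$, and at most $Ca_m^2\{1+\log(R^2/a_m^2)\}$ if $\gamma=1$. ∎

Put $a^{(\infty)}=a$ and $d_{km}=\|a^{(m)}-a^{(k)}\|=|t_m-t_k|^{1/2}$.

**Lemma A.4.** *There are vectors $w_m\in l^2$ such that, for all $0\le k,m\le\infty$,*
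$$
\|w_m-w_k\|\le CLd_{km}^\gamma,\qquad
\big|\langle v,x_m-x_k\rangle-\langle w_k,a^{(m)}-a^{(k)}\rangle\big|\le CLd_{km}^{1+\gamma}.
$$

*Proof.* First let $k,m\le M$. Apply Lemma A.2 to the tree above and write $h_J=h_{I(J)}$. Define
$$
\chi_J(t)=\Big(1-\frac{\operatorname{dist}(t,3J)}{|J|}\Big)_+,\qquad w_m=w_\circ+\sum_J\chi_J(t_m)h_J .
$$
For each length $\ell$, at most five of the $\chi_J$ are nonzero at a given point. Hence $\|w_m\|\le B+CLR^\gamma$, and
$$
\sum_J|\chi_J(t_m)-\chi_J(t_k)|\,\|h_J\|\le CL\sum_\ell\ell^{\gamma/2}\min(1,d_{km}^2/\ell)\le CLd_{km}^\gamma.\tag{A.6}
$$
This is the first claim.

By (A.4), the difference in the second claim equals
$$
\sum_J\{1-\chi_J(t_k)\}\langle h_J,a^{(m)}-a^{(k)}\rangle.
$$
Now $\langle h_J,a^{(n)}\rangle=0$ unless $t_n\in3J$, since $h_J\perp a$ and $h_J$ is supported on $I(J)$. A nonzero term must therefore have $t_k\notin3J$ and $t_m\in3J$. In that case $1-\chi_J(t_k)=\chi_J(t_m)-\chi_J(t_k)$. So (A.6) also gives the second claim.

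Let $M\to\infty$ along a diagonal subsequence on which every $w_m$ converges weakly. Both inequalities persist. The sequence $(w_m)$ is then Cauchy, and its limit serves as $w_\infty$. ∎

The next lemma is Whitney's construction (Stein, 1970, Chapter VI) for a doubling subset of a Hilbert space. Bruè, Di Marino and Stra (2018) treat first-order extension from doubling sets. We include a proof because we also need order two.

**Lemma A.5.** *Let $\zeta_m$, $0\le m\le\infty$, be points of a Hilbert space with $d_{km}\le\|\zeta_m-\zeta_k\|\le2d_{km}$. Let $q\in\{1,2\}$, and let $Q_m$ be continuous polynomials of degree at most $q$ with*
$$
\|\nabla^i(Q_m-Q_k)(\zeta_m)\|\le Kd_{km}^{q+\gamma-i}\qquad\text{for all }k,m\text{ and }0\le i\le q.
$$
*Then some $C^q$ function $f$ has Taylor polynomial $Q_m$ at each $\zeta_m$ and satisfies*
$$
\|\nabla^qf(x)-\nabla^qf(x')\|\le CK\omega(\|x-x'\|),\qquad\omega(r)=\min(r,R)^\gamma.
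$$

*Proof.* Let $E=\{\zeta_m\}$, which is compact, and let $\rho(x)=\operatorname{dist}(x,E)$. Index the polynomials by the points of $E$. A ball of radius $4r$ contains at most $C$ points of an $r$-separated subset of $E$. Indeed, the corresponding times $t_m$ are $r^2/4$-separated and lie in an interval of length $64r^2$.

For $j\in\mathbb Z$ choose a maximal $2^j$-separated set $E_j\subset E$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $y\in E_j$ put
$$
\tilde\varphi_{j,y}(x)=\chi(2^{-j}\|x-y\|)\prod_{z\in E_{j-3}}\big\{1-\chi(2^{3-j}\|x-z\|)\big\}.
$$
If this is nonzero, then $2^{j-3}\le\rho(x)\le\|x-y\|\le3\cdot2^j$. If $2^{j-1}\le\rho(x)<2^j$, it equals $1$ for some $y\in E_j$. Near any $x\notin E$, at most $C$ of these functions are nonzero, and each has at most $C$ nonconstant factors. Dividing by their sum therefore gives a smooth partition of unity $(\varphi_{j,y})$ off $E$, with $\|\nabla^i\varphi_{j,y}\|\le C\rho^{-i}$ for $i\le3$.

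Define $f=\sum\varphi_{j,y}Q_y$ off $E$, and $f(y)=Q_y(y)$ on $E$. If $x$ is within distance $r$ of both $y,z\in E$, expanding $Q_y-Q_z$ around $y$ gives
$$
\|\nabla^i(Q_y-Q_z)(x)\|\le CKr^{q-i}\omega(r).\tag{A.7}
$$
Let $z\in E$ be nearest to $x\notin E$. Leibniz's rule, applied to $f-Q_z=\sum\varphi_{j,y}(Q_y-Q_z)$, shows that
$$
\|\nabla^i(f-Q_z)(x)\|\le CK\rho(x)^{q-i}\omega(\rho(x)),\qquad i\le q+1.\tag{A.8}
$$
Combining (A.7) and (A.8), we get for *every* $z\in E$
$$
\|\nabla^i(f-Q_z)(x)\|\le CK\|x-z\|^{q-i}\omega(\|x-z\|),\qquad i\le q.\tag{A.9}
$$
By hypothesis (A.9) also holds for $x\in E$, if $\nabla^if(x)$ is read as $\nabla^iQ_x(x)$. By induction on $i$, these are the Fréchet derivatives of $f$ on $E$.

It remains to compare two points. If $\|x-x'\|\le\rho(x)/2$, integrate (A.8) with $i=q+1$ along the segment and use that $\omega(r)/r$ is nonincreasing. Otherwise both points lie within $3\|x-x'\|$ of one $z\in E$. Then (A.9) with $i=q$ gives the claim, since $\nabla^qQ_z$ is constant. ∎

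**Lemma A.6.** *Let $\phi:l^2\to\mathbb R^p$ have a $\gamma$-Hölder derivative with constant $K$. Assume $\|\nabla\phi(0)\|\le1/8$ and $KR^\gamma\le c$, with $c$ small enough. Then there is a contrast as in statement 3 of Theorem 2.1 with path $\phi(a^{(m)})$, $\mathtt b=1/2$ and $L\le CK$.*

*Proof.* We have $\|\nabla\phi\|\le1/4$ on the ball of radius $R$. So the points $\zeta_m=(\phi(a^{(m)}),a^{(m)})$ satisfy the metric hypothesis of Lemma A.5. Define
$$
W_m(\theta,\eta)=\theta-\phi(a^{(m)})-\nabla\phi(a^{(m)})(\eta-a^{(m)}),\qquad
Q_m=\tfrac12\|W_m\|^2+\tfrac12\|\eta-a\|^2 .
$$
Then $Q_m-Q_k=\frac12\langle W_m-W_k,W_m+W_k\rangle$. At $\zeta_m$, the first affine factor and its derivative are bounded by $Kd_{km}^{1+\gamma}$ and $Kd_{km}^\gamma$. The second factor and its derivative are bounded by $d_{km}$ and $3$. Hence Lemma A.5 applies with $q=2$ and constant $CK$. Call the resulting function $F$.

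The spectrum of $\nabla^2Q_\infty$ lies in $[9/16,25/16]$, and $\|\nabla^2F-\nabla^2Q_\infty\|\le CKR^\gamma\le1/16$ everywhere. Thus $-F$ is concave and $\gamma$-regular, with the stated constants. Moreover
$$
\zeta_m\in V_m,\qquad\nabla F(\zeta_m)=(0,a^{(m)}-a)\perp V_m,\qquad F(\zeta_m)=\tfrac12(R^2-t_m).
$$
So $\upsilon_m^*=\zeta_m$, and the gains are $a$. Finally, $\mathcal D^2-I=\nabla^2Q_\infty-I$ has finite rank. Therefore $\|A_m\|\to0$, which gives $(\upsilon\varkappa)$. ∎

*Proof of Theorem 2.1.* Assume statement 1. For each coordinate vector $v$ of $\mathbb R^p$, apply Lemma A.5 with $q=1$, $\zeta_m=a^{(m)}$ and
$$
Q_m(\eta)=v^\top\theta_m^*+\langle w_m,\eta-a^{(m)}\rangle.
$$
Lemma A.4 verifies the hypothesis with $K=CL$. The resulting functions are the coordinates of $\phi$, which proves statement 2.

Assume statement 2. For small $\epsilon>0$, Lemma A.6 applies to $\epsilon\phi$ and produces a function $F$. The contrast $-F(\epsilon\theta,\eta)$ then satisfies statement 3. Statement 3 contains statement 1. ∎

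### A.3 Proofs of Theorem 2.2 and Corollary 2.3

**Lemma A.7.** *For every $a$ there are signs $\sigma_m$ and a symmetric operator $T_0$, with zero diagonal and $\|T_0\|\le2\pi$, such that the increments*
$$
\Delta_m=\tfrac12a^{(m)\top}T_0a^{(m)}-\tfrac12a^{(m-1)\top}T_0a^{(m-1)}
$$
*satisfy $\sigma_m\Delta_m\ge0$ and $\sum_m|\Delta_m|\ge\sum_ma_m^2\log(R^2/a_m^2)$.*

*Proof.* The operator $f\mapsto\mathrm{p.v.}\int f(s)(t-s)^{-1}ds$ on $L^2(\mathbb R)$ is antisymmetric and has norm $\pi$. Let $\Lambda$ be its matrix in the orthonormal system $a_m^{-1}\mathbf 1_{[t_{m-1},t_m]}$, with zero rows and columns where $a_m=0$. For $k<m$,
$$
\kappa_{mk}\stackrel{\rm def}{=}a_ma_k\Lambda_{mk}=\int_{t_{m-1}}^{t_m}\int_{t_{k-1}}^{t_k}\frac{ds\,dt}{t-s}\ge0.
$$
Put $\Sigma=\operatorname{diag}(\sigma_m)$ and $T_0=\Sigma\Lambda-\Lambda\Sigma$. For any signs, $T_0$ is symmetric with zero diagonal, $\|T_0\|\le2\pi$, and
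$$
\sigma_m\Delta_m=\sum_{k<m}(1-\sigma_m\sigma_k)\kappa_{mk}\ge0.\tag{A.10}
$$
Choose the signs successively so that $\sigma_m\sum_{k<m}\sigma_k\kappa_{mk}\le0$. Then
$$
|\Delta_m|\ge\sum_{k<m}\kappa_{mk}=\int_{t_{m-1}}^{t_m}\log\frac t{t-t_{m-1}}\,dt .
$$
The right-hand sides add up to
$$
\int_0^{R^2}\log t\,dt-\sum_m\int_0^{a_m^2}\log t\,dt=\sum_ma_m^2\log\frac{R^2}{a_m^2}.\qquad∎
$$

*Proof of Theorem 2.2.* By (A.4) and the Cauchy–Schwarz inequality,
$$
\sum_{m\le M}|\langle v,x_m-x_{m-1}\rangle|\le R\|w_\circ\|+\sum_Ir_I\|h_I\|\le RB+CL\Big(R^{1+\gamma}+\sum_Ir_I^{1+\gamma}\Big).
$$
Lemma A.3 and $R^{1+\gamma}\le\Phi_\gamma(a)$ now give (2.1).

For the converse we construct a scalar $\phi$ such that $\nabla\phi(0)=0$, the Hölder constant of $\nabla\phi$ is at most $C$, and the sequence $\phi(a^{(m)})$ has length at least $\Phi_\gamma(a)$.

If $\gamma=1$, take $\phi(\eta)=\frac12\eta^\top(T_0+2\Sigma)\eta$. Its $m$-th increment has modulus $|\Delta_m|+a_m^2$, so Lemma A.7 gives the required length.

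If $\gamma<1$, put $b_m=a_m^{1+\gamma}$ and group the indices by $2^{j-1}<b_m\le2^j$. Within group $j$, choose signs $\sigma_m$ successively so that the partial sums of $\sigma_mb_m$ stay in $[-2^j,2^j]$. Adding the contributions of the groups that meet $(k,m]$ gives
$$
\Big|\sum_{k<n\le m}\sigma_nb_n\Big|\le8\max_{k<n\le m}b_n\le8d_{km}^{1+\gamma}.\tag{A.11}
$$
Lemma A.5, with $q=1$, $\zeta_m=a^{(m)}$ and the constant polynomials $Q_m=\sum_{n\le m}\sigma_nb_n$, now provides $\phi$.

In both cases, Lemma A.6 applied to $cL\phi$ gives an admissible contrast whose path has length at least $cL\Phi_\gamma(a)$. Applied to $\eta\mapsto a^\top\eta/(8R)$, it gives one with length $R/8$. The longer of the two paths proves the claim. ∎

*Proof of Corollary 2.3.* Apply (2.1) to the sieve $V_0\subseteq V_{m_0}\subset\dots\subset V_{m_N}\subset V_\infty$, which has at most $N+2$ nonzero gains. For $\gamma<1$, Hölder's inequality gives $N\varepsilon\le C(N+2)^{(1-\gamma)/2}$. For $\gamma=1$ the entropy is at most $\log(N+2)$, so $N\varepsilon\le C\log(N+2)$. These imply the stated bounds.

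For sharpness take $a_1=\dots=a_N=N^{-1/2}$, all other gains zero, and $\sigma_m=(-1)^m$ in the constructions above. If $\gamma<1$, then (A.11) holds, and we obtain $N$ alternating moves of size $cN^{-(1+\gamma)/2}$. If $\gamma=1$, Jensen's inequality gives $\kappa_{mk}\ge1/(N(m-k))$. By (A.10),
$$
\sigma_m\Delta_m\ge\frac2N\sum_{i<m,\ i\text{ odd}}\frac1i\ge\frac{\log m}N,\qquad m\le N.
$$
So the steps with $N/2<m\le N$ alternate and have size at least $cN^{-1}\log N$. ∎

### A.4 Proof of Theorem 2.4

For a finite set $S\subset\mathbb N$, let $V_S$ be the subspace on which $\eta$ is supported in $S$. Let $\Pi_S$ be the orthogonal projector onto $V_S$, and let $x_S$ minimize $F$ on $V_S$.

**Lemma A.8.** *Let $\gamma=1$, let $S\subset U$ be finite, and put $\tau(S)=\|x_U-\Pi_Sx_U\|$. Then*
$$
\sum_{i\in U\setminus S}\big|\langle v,x_{S\cup\{i\}}-x_S\rangle\big|\le C\{\tau(S)+L\tau(S)^2\}.
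$$

*Proof.* Put $g=\nabla F(x_S)$ and $H=\mathcal D^2(x_S)$. Choose $u\in V_S$ such that $f=v-Hu$ is orthogonal to $V_S$. Then $\|u\|,\|f\|\le C$.

Let $z=x_{S\cup\{i\}}-x_S$, and let the subscript $i$ denote the $i$-th nuisance coordinate. We have
$$
\mathtt b\|z\|^2\le\langle\nabla F(x_{S\cup\{i\}})-g,z\rangle=-g_iz_i,
$$
so $\|z\|\le|g_i|/\mathtt b$. Both gradients are orthogonal to $u$, whence $|\langle u,Hz\rangle|\le CL\|z\|^2$. Therefore
$$
|\langle v,z\rangle|=|f_iz_i+\langle u,Hz\rangle|\le C|f_i||g_i|+CLg_i^2 .
$$
The sum over $i$ is at most $C\|\Pi_Ug\|+CL\|\Pi_Ug\|^2$.

Since $\Pi_U\nabla F(x_U)=0$, we have $\|\Pi_Ug\|\le\mathtt b^{-1}\|x_S-x_U\|$. Since $g-\nabla F(x_U)\perp V_S$,
$$
\mathtt b\|x_S-x_U\|^2\le\langle g-\nabla F(x_U),\Pi_Sx_U-x_U\rangle\le\mathtt b^{-1}\|x_S-x_U\|\,\tau(S).
$$
Thus $\|\Pi_Ug\|\le C\tau(S)$, which finishes the proof. ∎

*Proof of Theorem 2.4.* Let $I=(k,m]$ be a finite block, $n=m-k$ and $U=\{1,\dots,m\}$. Start from $S_0=\{1,\dots,k\}$ and add the coordinates of $I$ in uniformly random order. By (A.1), $\tau(S_0)\le\|z_I\|\le Cr_I$.

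When $j$ coordinates are still missing, the current set $S$ satisfies $\mathbb E\,\tau(S)^2=(j/n)\tau(S_0)^2$, and the next coordinate is uniform among the missing ones. By Lemma A.8, the expected length in direction $v$ is at most
$$
C\sum_{j=1}^n\frac1j\Big(r_I\sqrt{\frac jn}+Lr_I^2\,\frac jn\Big)\le C(r_I+Lr_I^2).
$$
Summing over the $p$ coordinate directions, with $I=(0,M]$, proves the first claim.

For the second claim choose $0=m_0<m_1<\dots$ with $R^2-t_{m_j}\le4^{-j}R^2$. In each block $(m_j,m_{j+1}]$ pick an order whose length does not exceed the expectation. The resulting bounds $Cp(2^{-j}R+4^{-j}LR^2)$ sum to at most $Cp(R+LR^2)$. ∎

### A.5 Proof of Lemma 3.1

Put $u_\pm=\vartheta_1\pm\vartheta_2+\frac12\eta^\top(I\pm T)\eta$. Then $\mathbb E[e^\xi\mid X=\pm1]=e^{u_\pm}$, and $u_\pm=0$ at the true parameter. The Gaussian moment generating function gives
$$
\mathbb E[Y\mid X]=1,\qquad\mathbb E[Y\eta^\top Z\mid X]=\eta^\top(I+XT)a.
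$$
Hence
$$
F=\tfrac12\sum_\pm e^{u_\pm}-\vartheta_1-\eta^\top a
=\tfrac12\sum_\pm(e^{u_\pm}-u_\pm)+\tfrac12\|\eta-a\|^2-\tfrac12R^2 .
$$
The second expression shows that level sets are bounded. It also shows that the minimizer on $V_m$ has $u_\pm=0$ and $\eta=a^{(m)}$. This gives the stated path and gains.

By the first expression, for $h=(h_1,h_2,h_\eta)$,
$$
\langle\mathcal D^2(\upsilon)h,h\rangle=\tfrac12\sum_\pm e^{u_\pm}\Big[\big\{h_1\pm h_2+\eta^\top(I\pm T)h_\eta\big\}^2+h_\eta^\top(I\pm T)h_\eta\Big].
$$
So $F$ is convex. On bounded sets its Hessian is bounded, uniformly positive and Lipschitz, which proves $1$-regularity. At $\upsilon^*$ the Hessian differs from the identity by an operator of finite rank, so $(\upsilon\varkappa)$ holds. The choice $T=T_0/(4\pi)$, with $T_0$ from Lemma A.7, gives the lower bound on the length. ∎
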